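# One Jump Can Change the Convergence Rate of Decomposition Methods for Support Vector Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual of support vector regression has two variables for each data point. A decomposition method can optimize the selected variables alone (the base approach) or together with their partners (the pair approach). When two variables are selected, the approaches take the same step from any point whose KKT violation is at most $2\epsilon$. This has been taken as evidence that they need about the same number of iterations. We prove that their asymptotic rates can be entirely different.

There are open sets of problems with 18 data points, the RBF kernel and arbitrarily large condition number $\kappa$ with the following property. The pair approach changes a partner variable in only one iteration. Yet one approach reaches tolerance $\delta$ within $10\ln(1/\delta)+O(1)$ iterations, while the other needs $\Theta(\kappa\ln(1/\delta))$ as $\delta\to0$. Either approach can be the faster one. The result holds for first and second order working set selection. For first order selection it extends to every even working set size, with a fixed kernel matrix, a fixed tie-breaking rule and open sets of targets.

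The cause is that greedy selection on a single strictly convex quadratic can have two stable speeds, one independent of $\kappa$ and one of the worst-case order.

## 1 Introduction

Consider training data $(x_1,z_1),\ldots,(x_l,z_l)$ with kernel matrix $Q$, and parameters $C,\epsilon>0$. Support vector regression (SVR) leads to the dual problem (Vapnik 1998)

$$
\begin{aligned}
\min\quad&\tfrac12(\alpha-\alpha^*)^TQ(\alpha-\alpha^*)+\epsilon\sum_{i}(\alpha_i+\alpha_i^*)+\sum_i z_i(\alpha_i-\alpha_i^*)\\
&\sum_i(\alpha_i-\alpha_i^*)=0,\qquad 0\le\alpha_i,\alpha_i^*\le C .
\end{aligned}\tag{1.1}
$$

A decomposition method repeatedly selects $q$ variables and solves a small sub-problem. The *base approach* optimizes the selected variables only (Collobert and Bengio 2001). The *pair approach* also frees the partner of each selected variable, where $\alpha_i$ and $\alpha_i^*$ are partners (Shevade et al. 2000). An iteration in which an added partner changes is called a *jump*.

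Liao, Lin, and Lin (2002) asked whether this choice affects the number of iterations. For $q=2$ they proved that no jump occurs when the KKT violation is at most $2\epsilon$. Most iterations are of this kind, so they inferred that the two counts should be close, and their experiments agreed.

Their theorem compares two steps taken from the same point. After a jump, however, the two runs are at different points. The inference therefore needs the speed of the final stage to be roughly independent of where that stage begins.

Existing rate analyses leave this open. Linear convergence for positive definite, nondegenerate problems was proved by Lin (2001) and by Fan, Chen, and Lin (2005). Explicit rates for greedy selection were given by Nutini et al. (2015), and under an equality constraint by Ramesh et al. (2023). Karimireddy et al. (2019) analyze an $\ell_1$ method which, like the base approach, stops variables at zero. These results are all upper bounds. For a fixed number of variables, the bound for the final stage is $O(\kappa\ln(1/\delta))$ iterations, where $\kappa$ is the condition number on the free support vectors and $\delta$ is the stopping tolerance.

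We show that the speed of the final stage is not determined by the problem. All results are for exact arithmetic.

* There are arbitrarily ill-conditioned problems with five free variables and two open cones of initial errors. From one cone the violation shrinks by about ten percent per iteration forever. From the other, the rate has the worst-case order. Both behaviors survive small perturbations of $Q$ (Theorem 3.2).
* Starting from zero, a single jump can send the base and pair approaches into different cones. A change of size $O(1/\kappa)$ in the targets reverses which approach is fast (Theorem 4.1). This also happens with the RBF kernel (Corollary 4.2). For first order selection it happens for every even $q$, with the kernel matrix and tie-breaking rule fixed (Theorem 4.3).
* Near a *generic* singular kernel matrix of rank at least two, almost every start of the final stage is slow in the ill-conditioned limit. This is proved for first order selection with a fixed tie-breaking rule (Theorem 3.3).

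One run might of course land on the solution by coincidence. Our examples need no such coincidence: each is an open set of problems on which the bounds hold for all small $\delta$ at once.

The closest results that we know concern steepest descent with exact line search. Its rate depends on the starting point (Akaike 1959). Yu (2023) proves that almost every start is close to the worst case if some eigenvalue is well separated from both extremes, but that the average rate is fast for ill-conditioned problems with only two distinct eigenvalues. Steepest descent can search along a nearly flat direction. In our examples every available direction has curvature bounded away from zero, and the speed comes from the choice among these directions.

Viewing a greedy method as a dynamical system on normalized errors goes back at least to Davis, Mallat, and Avellaneda (1997). We also borrow from $\beta$-expansions the idea of keeping an expanding quantity bounded by threshold decisions (Rényi 1957; Daubechies et al. 2006).

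Section 2 describes the methods, and Section 3 analyzes the final stage. Section 4 constructs the regression problems. Section 5 discusses the scope of the results.

## 2 Working Set Selection

Put $\beta=\alpha-\alpha^*$. As long as $\alpha_i\alpha_i^*=0$ for all $i$, problem (1.1) can be written as (Flake and Lawrence 2002)

$$
\min\ F(\beta)=\tfrac12\beta^TQ\beta+z^T\beta+\epsilon\|\beta\|_1,\qquad \sum_i\beta_i=0,\quad |\beta_i|\le C .
$$

With $r=-(Q\beta+z)$, define the *up value* and the *down value* of index $i$ by

$$
r_i^\uparrow=\begin{cases}r_i+\epsilon,&\beta_i<0,\\ r_i-\epsilon,&0\le\beta_i<C,\end{cases}
\qquad
r_i^\downarrow=\begin{cases}r_i-\epsilon,&\beta_i>0,\\ r_i+\epsilon,&-C<\beta_i\le0.\end{cases}
$$

An index at $C$ has no up value, and an index at $-C$ has no down value. Let $e_i$ be the $i$th unit vector. Then $F$ decreases along $e_i-e_j$ at the rate $r_i^\uparrow-r_j^\downarrow$. The *violation* is

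$$
\Delta=\max_i r_i^\uparrow-\min_j r_j^\downarrow ,
$$

and a feasible $\beta$ is optimal exactly when $\Delta\le0$. We write $N(\delta)$ for the number of iterations performed before $\Delta\le\delta$ first holds.

Until Theorem 4.3 we take $q=2$. Let $D_{ij}=Q_{ii}+Q_{jj}-2Q_{ij}$. We consider two rules, both of which choose $i$ with the largest up value.

* The *first order rule* chooses $j$ with the smallest down value (Joachims 1998; Keerthi et al. 2001).
* The *second order rule* chooses, among indices with $r_j^\downarrow<r_i^\uparrow$, one with the largest *gain* $(r_i^\uparrow-r_j^\downarrow)^2/D_{ij}$ (Fan, Chen, and Lin 2005).

The base set contains $\alpha_i^*$ if $\beta_i<0$ and $\alpha_i$ otherwise. It contains $\alpha_j$ if $\beta_j>0$ and $\alpha_j^*$ otherwise. Both approaches therefore move to $\beta+t(e_i-e_j)$. The pair approach minimizes $F$ over all feasible $t\ge0$. The base approach does the same, except that it stops if a nonzero $\beta_i$ or $\beta_j$ reaches zero. Both preserve $\alpha_i\alpha_i^*=0$, and a jump is a step in which a component of $\beta$ changes sign.

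Next we describe the final stage. Let $\hat\beta$ be the solution, and call $i$ *free* if $0<|\hat\beta_i|<C$. At $\hat\beta$ the free indices have a common up and down value. The solution is *nondegenerate* if all other up values are strictly below this value and all other down values are strictly above it. Let $E$ be the space of vectors that are supported on the free indices and have sum zero. Let $\kappa$ be the condition number of the quadratic form $Q$ on $E$.

Suppose that the error $\xi=\hat\beta-\beta$ lies in $E$, and that the free variables have their optimal signs and lie strictly inside their bounds. Up to a common constant, their values are then the components of $R=Q\xi$. As long as only free indices are selected and no step reaches zero or a bound, both approaches perform

$$
\xi^+=\xi-\frac{R_i-R_j}{D_{ij}}(e_i-e_j),\qquad \Delta(\xi)=\max_iR_i-\min_jR_j, \tag{2.1}
$$

where all indices are free. We call (2.1) the *free iteration*. It commutes with multiplication of $\xi$ by a positive number.

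## 3 Number of Iterations

We first give a general condition for slow convergence. Then we construct a problem on which an open set of starting points is nevertheless fast. Throughout, $|\cdot|$ is the Euclidean norm, and a quadratic form on $E$ is identified with a symmetric operator on $E$.

Let $E$ be any Euclidean space, and let $\mathcal D=-\mathcal D$ be a finite set of directions spanning it. Let $Q_0$ be singular and positive semidefinite, with $d^TQ_0d>0$ for every $d\in\mathcal D$. Write $\|\xi\|_0=(\xi^TQ_0\xi)^{1/2}$. For a fixed $L\ge1$, consider operators $Q$ with

$$
\|Q-Q_0\|\le L\mu,\qquad Q\succeq(\mu/L)I .
$$

Put $\Delta(\xi)=\max_{d\in\mathcal D}d^TQ\xi$, and allow any step of the form

$$
\xi^+=\xi-td,\qquad d\in\mathcal D,\quad p\equiv d^TQ\xi\ge\Delta(\xi)/L,\quad t=p/(d^TQd).
$$

With $\mathcal D=\{e_i-e_j:i\ne j\}$ and $L$ large enough, this covers (2.1) under both rules. Indeed, the second order rule gives $p\ge\Delta\sqrt{\min_{i\ne j}D_{ij}/\max D_{ij}}$.

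**Lemma 3.1** *There are positive constants $K,c_0,\mu_0$, depending only on $\mathcal D,Q_0,L$, such that the following holds for $0<\mu<\mu_0$. Every sequence of such steps satisfies*

$$
|\xi^k|\le c_0|\xi^0|,\qquad \Delta(\xi^k)\le c_0e^{-\mu k/c_0}|\xi^0|. \tag{3.1}
$$

*Let $\Psi(\xi)=|\xi|-K\|\xi\|_0$. If $\xi^0$ lies in the open cone $\mathcal S=\{\Psi>0\}$, then also*

$$
\Delta(\xi^k)\ge\frac{\mu}{c_0}\,e^{-c_0\mu k}\,\Psi(\xi^0). \tag{3.2}
$$

**Proof.** All implied constants depend only on $\mathcal D,Q_0,L$. Since $\max_{d\in\mathcal D}d^Ty$ is a norm of $y$, we have $p\asymp\Delta(\xi)\asymp|Q\xi|$. Moreover,

$$
|Q_0\xi|\asymp\|\xi\|_0,\qquad |Q\xi-Q_0\xi|\le L\mu|\xi| .
$$

Call a step from $\xi\neq0$ *coarse* if $\|\xi\|_0\ge T\mu|\xi|$. Fix $T$ so large that every coarse step has $p\asymp\|\xi\|_0$ and $d^TQ_0\xi\ge7p/8$. For small $\mu$ we also have $d^TQ_0d\le\frac54d^TQd$. A coarse step therefore satisfies

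$$
\|\xi^+\|_0^2=\|\xi\|_0^2-2t\,d^TQ_0\xi+t^2d^TQ_0d\le\|\xi\|_0^2-tp/2 .
$$

Hence, for a suitable constant $K$,

$$
\|\xi\|_0-\|\xi^+\|_0\ge\frac{tp}{4\|\xi\|_0}\ge\frac{|\xi^+-\xi|}{K}.
$$

So a coarse step does not decrease $\Psi$, and it does not increase $|\xi|+K\|\xi\|_0$.

If a step is not coarse, then $p=O(\mu|\xi|)$, so $|\xi^+-\xi|=O(\mu|\xi|)$. In this case $\Psi(\xi)\ge(1-KT\mu)|\xi|\ge|\xi|/2$. As $\Psi$ is Lipschitz, we get $\Psi(\xi^+)\ge(1-O(\mu))\Psi(\xi)$. Together with $|Q\xi|\ge\mu|\xi|/L\ge\mu\Psi(\xi)/L$, the two cases prove (3.2).

Up to the start of the first step that is not coarse, $|\xi^k|\le|\xi^0|+K\|\xi^0\|_0$. At that point, if it exists, $\xi^TQ\xi=O(\mu|\xi^0|^2)$. This quantity never increases and is always at least $\mu|\xi|^2/L$, which proves the first part of (3.1).

Finally, each step lowers $\xi^TQ\xi$ by $p^2/(d^TQd)\asymp|Q\xi|^2\ge(\mu/L)\xi^TQ\xi$. Since $\Delta(\xi)^2=O(\xi^TQ\xi)$, the second part of (3.1) follows. $\square$

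Thus an error close to the null space of $Q_0$ is removed slowly. One might expect almost every error to approach that space, as in a linear stationary iteration. A small example without the equality constraint shows how greedy selection can prevent this. Take $\mathcal D=\{\pm e_1,\pm e_2,\pm e_3\}$ and

$$
\xi^TQ\xi=(\xi_1+\xi_2)^2+\xi_3^2-1.8(\xi_1+\xi_2)\xi_3+\mu(\xi_1-\xi_2)^2 .
$$

Use the Gauss–Southwell rule, which selects the largest $|(Q\xi)_i|$. Suppose that $\xi_1,\xi_2>0$ and that $\xi_3$ has just been updated. The first two components of $Q\xi$ are $0.19(\xi_1+\xi_2)\pm\mu(\xi_1-\xi_2)$, so the larger of $\xi_1,\xi_2$ is selected. It loses $(0.19+O(\mu))(\xi_1+\xi_2)$ and stays positive. Then $\xi_3$ is selected again. The error shrinks by the factor $0.81+O(\mu)$ every two steps, whereas starts near $(1,-1,0)$ obey (3.2).

This example does not carry over to (2.1), where the flat direction $e_1-e_2$ would itself be available. We need a geometry in which no pair direction is flat.

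Let $E=\{\xi\in\mathbb R^5:\sum_i\xi_i=0\}$. For a small $\lambda>0$, use the basis

$$
a=e_3-e_4,\quad b=e_2-e_5,\quad u=e_1-e_3-\lambda b,\quad v=e_1-e_2-\lambda a .
$$

For $\xi=Aa+Bb+Uu+Vv$, define

$$
\xi^TQ_\mu\xi=A^2+B^2-1.8AB+\mu\big[(U-A/4)^2+(V-B/4)^2\big]. \tag{3.3}
$$

The null space of $Q_0$ is spanned by $u$ and $v$. At $\mu=0$,

$$
\begin{gathered}
D_{34}=D_{25}=1,\qquad D_{14}=D_{15}=1-1.8\lambda+\lambda^2,\qquad D_{12}=D_{13}=\lambda^2,\\
D_{23}=3.8\lambda^2,\qquad D_{24}=D_{35}=1+O(\lambda),\qquad D_{45}=3.8(1-\lambda)^2 .
\end{gathered}\tag{3.4}
$$

These numbers are all positive. For fixed $\lambda$, Lemma 3.1 therefore applies to every $Q$ with $\|Q-Q_\mu\|\le\mu^2$, and such a $Q$ has $\kappa=\Theta(1/\mu)$.

**Theorem 3.2** *There are $\lambda\in(0,0.1)$, $\mu_0>0$ and nonempty open cones $\mathcal F,\mathcal S\subset E$, with $\pm u\in\mathcal S$, that have the following property. Let $0<\mu<\mu_0$ and $\|Q-Q_\mu\|\le\mu^2$. Run (2.1) with either rule, breaking ties arbitrarily. If $\xi^0\in\mathcal S$, then (3.2) holds. If $\xi^0\in\mathcal F$, then*

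$$
0.899\le\Delta(\xi^{k+1})/\Delta(\xi^k)\le0.901\qquad\text{for all }k\ge1. \tag{3.5}
$$

**Proof.** The cone $\mathcal S$ comes from Lemma 3.1, so it remains to construct $\mathcal F$. We take $\lambda$ small and then $\mu$ small relative to $\lambda$. The constants in the $O(\cdot)$ terms below are absolute. From (3.3),

$$
\begin{aligned}
R_3-R_4&=A-0.9B+O(\mu|\xi|),\\
R_2-R_5&=B-0.9A+O(\mu|\xi|),\\
R_1-R_3&=\lambda(R_2-R_5)+\mu(U-A/4)+O(\mu^2|\xi|),\\
R_1-R_2&=\lambda(R_3-R_4)+\mu(V-B/4)+O(\mu^2|\xi|).
\end{aligned}\tag{3.6}
$$

Put $f=U/A$ and $g=V/B$. Call $\xi$ *regular* if $A,B>0$ and $0\le f,g\le1$. Each statement below has a mirror image under the exchanges $2\leftrightarrow3$, $4\leftrightarrow5$, $A\leftrightarrow B$, $f\leftrightarrow g$.

Suppose that $\xi$ is regular and that $R_2=R_5$ or $R_1=R_5$. Then (3.6) gives

$$
B=(0.9+O(\lambda))A,\qquad P\equiv R_3-R_4=(0.19+O(\lambda))A. \tag{3.7}
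$$

We determine the selected pair in the two cases. Gains are divided by $P^2$ and are given up to errors that vanish uniformly as $\mu\to0$.

*Case 1: $R_2=R_5$.* Up to $O(\mu A)$,

$$
R_1=R_3,\qquad R_2=R_5=R_3-\lambda P,\qquad R_4=R_3-P .
$$

Hence $i\in\{1,3\}$, and the first order rule takes $j=4$. So does the second order rule, by (3.4):

* For $i=1$, the gains of $j=4,2,5,3$ are $(1-1.8\lambda+\lambda^2)^{-1}$, $1$, $O(\lambda^2)$ and $0$.
* For $i=3$, the gains of $j=4,2,5,1$ are $1$, $1/3.8$, $O(\lambda^2)$ and $0$.

Since $R_2=R_5$ holds exactly, (3.6) also gives

$$
R_1-R_3=\mu A\,\big(f-\tfrac14+O(\mu)\big).
$$

Thus $(1,4)$ can be selected only if $f\ge\frac14-O(\mu)$, and $(3,4)$ only if $f\le\frac14+O(\mu)$. The flat component of the error decides the working set, however small $\mu$ is.

*Case 2: $R_1=R_5$.* Up to $O(\mu A)$,

$$
R_1=R_5=R_3-\lambda^2P,\qquad R_2=R_3-(\lambda+\lambda^2)P,\qquad R_4=R_3-P .
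$$

Hence $i=3$. The gains of $j=4,2,1,5$ are $1$, $(1+\lambda)^2/3.8$, $\lambda^2$ and $O(\lambda^4)$. Both rules select $(3,4)$.

In both cases the violation and the step length are $(0.19+O(\lambda))A$. The direction is $e_3-e_4=a$ or $e_1-e_4=a+\lambda b+u$. Therefore

$$
A^+=(0.81+O(\lambda))A,\qquad B^+=(1+O(\lambda))B,\qquad g^+=g+O(\lambda), \tag{3.8}
$$

and

$$
f^+=\begin{cases}f/0.81+O(\lambda)&\text{after }(3,4),\\ (f-0.19)/0.81+O(\lambda)&\text{after }(1,4).\end{cases}
$$

Now call $\xi$ *ready* if

$$
A,B>0,\qquad R_2=R_5,\qquad f\in[0.05,0.39],\qquad g\in[0.06,0.31].
$$

We claim that a ready point leads to the mirror image of a ready point in one or three steps, passing only through regular points. The endpoints of the intervals in the rest of this argument are valid up to $O(\lambda)$.

If $(3,4)$ is selected, then $f\in[0.05,0.25]$. After the step we have $R_3=R_4$, $f\in[0.061,0.309]$ and $g\in[0.06,0.31]$.

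Otherwise $f\in[0.25,0.39]$, and the next three steps are as follows.

| Pair | Reason | $f$ afterwards | $g$ afterwards |
|---|---|---|---|
| $(1,4)$ | Case 1 | $[0.074,0.247]$ | $[0.06,0.31]$ |
| $(2,5)$ | mirror of Case 2 | $[0.074,0.247]$ | $[0.074,0.383]$ |
| $(3,4)$ | Case 1, as $f<0.248$ | $[0.091,0.305]$ | $[0.074,0.383]$ |

For small $\lambda$, both alternatives end with $R_3=R_4$, $f\in[0.06,0.31]$ and $g\in[0.05,0.39]$, now with no error term. This proves the claim.

The claim and its mirror image can be applied alternately forever. By (3.7) and (3.8), each step multiplies the violation by $0.9+O(\lambda)$.

It remains to reach a ready point from an open set. Take

$$
B=1,\qquad A=\frac{0.9-\lambda}{1-0.9\lambda},\qquad f=g=0.2 .
$$

At $\mu=0$ this point has $R_1=R_4$. By the mirror of Case 2, both rules select $(2,5)$ without ties. The step gives $f=0.2$ and $g=0.2/0.81+O(\lambda)$, in the interiors of the required intervals.

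By continuity, there is a neighborhood of this point, independent of $\mu$, in which $(2,5)$ is selected and the result lies in those intervals for all small $\mu$. Every step on $(2,5)$ gives $R_2=R_5$, so the result is ready. Let $\mathcal F$ be the cone generated by this neighborhood. $\square$

The construction uses feature vectors that, at $\mu=0$, have parallel connecting segments. The next result shows that the limiting geometry has to be special.

**Theorem 3.3** *Let there be $\nu$ free variables, let $2\le n\le\nu-2$, and fix a positive definite $\nu\times\nu$ matrix $G$. For almost every $\Phi\in\mathbb R^{n\times\nu}$ there is a constant $c$ with the following property. Run (2.1) on $Q=\Phi^T\Phi+\mu G$ with the first order rule, breaking ties by smallest index. For almost every $\xi^0\in E$ and all $0<\mu<\mu_0(\xi^0)$,*

$$
\frac1{c\mu}\le\liminf_{\delta\to0}\frac{N(\delta)}{\ln(1/\delta)}\le\limsup_{\delta\to0}\frac{N(\delta)}{\ln(1/\delta)}\le\frac c\mu .
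$$

**Proof.** For almost every $\Phi$, its columns $\phi_i$ are distinct and $\Phi E=\mathbb R^n$. Call the vectors $\phi_i-\phi_j$ *chords*. At $\mu=0$, each step projects $w=\Phi\xi$ onto the orthogonal complement of a chord, so $w^k=\Pi_k\cdots\Pi_1w^0$.

Fix a finite sequence of pairs, possibly empty, and a pair $\{i,j\}$ different from the last one. Then

$$
(\phi_i-\phi_j)^T\Pi_k\cdots\Pi_1w^0 \tag{3.9}
$$

is a rational function of $(\Phi,w^0)$. To see that it is not identically zero, place the columns in a plane with no two chords parallel or perpendicular. Take $w^0$ in this plane, neither parallel nor perpendicular to any chord. Each projection then gives a nonzero vector in the plane that is perpendicular to the chord just used and to no other.

There are countably many functions (3.9). By Fubini's theorem, for almost every $\Phi$ and almost every $\xi^0$, the only equal components of $R$ during the run at $\mu=0$ are those of the pair just updated. These two components are also exactly equal when $\mu>0$, and the tie is broken in the same way. By induction, $\xi^k(\mu)\to\xi^k(0)$ as $\mu\to0$ for each fixed $k$.

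At $\mu=0$ the violation is comparable to $|w^k|$, so $|w^k|$ and the step lengths decay geometrically. The pairs and step lengths depend only on $w^0$. Hence

$$
\xi^k(0)\longrightarrow\xi^0-h(\Phi\xi^0)\in E\cap\ker\Phi
$$

for a measurable map $h$. Each fiber of $\Phi$ in $E$ has dimension $\nu-1-n\ge1$ and contains at most one start whose limit is zero. So the limit is nonzero for almost every $\xi^0$, and it then lies in the open cone $\mathcal S$ of Lemma 3.1.

It follows that, for some $k$, we have $\xi^k(\mu)\in\mathcal S$ for all small $\mu$. Now apply (3.1) and (3.2). $\square$

## 4 Examples

We now construct regression problems on which the two approaches, both started from $\beta=0$, enter different cones of Theorem 3.2.

**Theorem 4.1** *There are positive constants $C,\epsilon,c,\mu_0$ with the following property. For every $0<\mu<\mu_0$ there are a positive definite $18\times18$ matrix $Q$ and targets $z^{\rm I},z^{\rm II}$ with $|z^{\rm I}-z^{\rm II}|\le c\mu$ such that (a)–(c) hold. They hold for all data in a neighborhood of $(Q,z^{\rm I})$ or $(Q,z^{\rm II})$, for $q=2$ with either selection rule, and for any tie-breaking.*

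*(a) The solution is unique and nondegenerate. It has five free indices, and $1/(c\mu)\le\kappa\le c/\mu$.*

*(b) Started from zero, the pair approach jumps in iteration 3 and in no other. After iteration 12, both approaches perform the free iteration, with violation below $2\epsilon$.*

*(c) For all $0<\delta\le1$, one approach satisfies*

$$
N(\delta)\le10\ln(1/\delta)+c, \tag{4.1}
$$

*while the other satisfies*

$$
\frac1{c\mu}\ln\frac{\mu}{c\delta}\le N(\delta)\le\frac c\mu\ln\frac c\delta. \tag{4.2}
$$

*The base approach satisfies (4.1) near $(Q,z^{\rm I})$, and the pair approach satisfies it near $(Q,z^{\rm II})$.*

**Proof.** The data points have three roles.

* Five *core* points carry the form (3.3).
* A *shuttle*, with index $0$, is selected together with one core point at a time. The jump occurs at the shuttle.
* Six *switches* consist of two points $s^+,s^-$ each. A switch is selected once and moves to $(C,-C)$. This changes the effective targets of the core and the shuttle.

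*The core.* Let $\bar a,\bar b\in\mathbb R^2$ be unit vectors with inner product $-0.9$. For $\xi\in E$ put

$$
\Phi\xi=\big(A\bar a+B\bar b,\ \sqrt\mu\,(U-A/4),\ \sqrt\mu\,(V-B/4)\big)\in\mathbb R^4 .
$$

Let $\phi_i=\Phi(e_i-e_1)$, and write $\Phi\beta=\sum_{i=1}^5\beta_i\phi_i$ for any $\beta$. At $\mu=0$ the points $\phi_1,\phi_2,\phi_4,\phi_5,\phi_3$ have coordinates

$$
(0,0),\quad(\lambda,0),\quad(1,\lambda),\quad(\lambda,1),\quad(0,\lambda)
$$

in the basis $(-\bar a,-\bar b)$. They are the vertices of a convex pentagon, one edge of which joins $\phi_1$ and $\phi_3$. Also $|\phi_i|\le1$.

Fix $\xi_f\in\mathcal F$ so short that $|\xi_f|\le1$ and $\xi_f\pm u\in\mathcal S$. Put $\Lambda=4c_0+3$, with $c_0$ from Lemma 3.1.

*The intended runs.* There will be six stages of two iterations each. In stage $s$, the shuttle first moves to approximately $h_s$, and then switch $s$ is selected. The exception is stage 2 of the base approach, in which the shuttle stops at zero. The intended changes of the core variables are as follows.

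| $s$ | $h_s$ | Base approach | Pair approach |
|---|---|---|---|
| 1 | $\Lambda$ | $-\Lambda e_3$ | $-\Lambda e_3$ |
| 2 | $-\lambda$ | $\Lambda e_5$ | $(\Lambda+\lambda)e_5$ |
| 3 | $-\Lambda$ | $\Lambda e_2$ | $(\Lambda-\lambda)e_2$ |
| 4 | $-2\Lambda$ | $\Lambda e_1$ | $\Lambda e_1$ |
| 5 | $-2\Lambda-1$ | $e_3$ | $e_1$ |
| 6 | $0$ | $-(2\Lambda+1)e_4$ | $-(2\Lambda+1)e_4$ |

The last two columns sum to

$$
\bar\beta=(\Lambda,\ \Lambda,\ 1-\Lambda,\ -2\Lambda-1,\ \Lambda)\qquad\text{and}\qquad\bar\beta+u. \tag{4.3}
$$

Both vectors have signs $\sigma=(1,1,-1,-1,1)$.

In stage $s$, the core index will be determined by the offsets $\rho_i=\phi_i^T(\theta_s-\Phi\beta)$. We choose $\theta_1,\ldots,\theta_6$ in the plane of the pentagon, using $\mu=0$ and the intended states.

For $s\ne5$, the intended index is a vertex. A sufficiently long $\theta_s$ therefore makes its offset the smallest (for $s=1,6$) or the largest (for $s=2,3,4$), by a margin of at least $2\Lambda$ in both runs.

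Before stage 5, the state of the pair approach is that of the base approach minus $\lambda b$. Since $\phi_1-\phi_3=\lambda\bar b$, its value of $\rho_1-\rho_3$ is larger by $\lambda^2$. Choose $\theta_5$ so that $\rho_1-\rho_3$ equals $-\lambda^2/2$ for the base approach and $\lambda^2/2$ for the pair approach. Then add to $\theta_5$ a large multiple of the outward normal of the edge joining $\phi_1$ and $\phi_3$. The unique largest offset is now $\rho_3$ in the base run and $\rho_1$ in the pair run.

Finally, put $h_7=0$ and $\theta_7=\Phi(\bar\beta+\xi_f)$. Fix $\epsilon$ so large that $|\rho_i|<\epsilon/4$ whenever $s\le7$, $\mu\le1$ and all core variables lie in $[-4\Lambda,4\Lambda]$.

*The data.* Let $y_0,\ldots,y_6,y_1',\ldots,y_6'$ be orthonormal vectors orthogonal to $\mathbb R^4$. We will choose $H$, $\Gamma$ and $C$ large, in this order and independently of $\mu$. Put $\psi_s=\theta_s+\sqrt H\,h_sy_0$, and define the feature vectors

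$$
\varphi_0=\tfrac{\sqrt H}2y_0,\qquad
\varphi_i=\phi_i-\tfrac{\sqrt H}2y_0\quad(1\le i\le5),\qquad
\varphi_{s^\pm}=\Gamma y_s\pm\frac{\psi_s-\psi_{s+1}+y_s'}{2C}.
$$

Let $Q_{ij}=1+\varphi_i^T\varphi_j$. For $\mu>0$ the feature vectors are affinely independent. Indeed, in an affine dependence the $y_s$ and $y_s'$ components eliminate the switches, the $y_0$ component then eliminates the shuttle, and $\Phi$ is injective on $E$. Thus $Q$ is positive definite. Its restriction to $E$ is $Q_\mu$.

With $\sigma_0=0$ and $\omega_s=(10-s)/20$, set

$$
z^{\rm I}_i=-\varphi_i^T\psi_1-\sigma_i\epsilon\quad(0\le i\le5),\qquad z^{\rm I}_{s^\pm}=\mp(\omega_sH+\epsilon),\qquad z^{\rm II}=z^{\rm I}-Qu .
$$

Here $u$ is extended by zeros. We have $\Phi u=(0,0,\sqrt\mu,0)$, and the third coordinate of every feature vector is $O(\sqrt\mu)$. Hence $|Qu|=O(\mu)$.

*The first twelve iterations.* We first take $\mu=0$, where $z^{\rm I}=z^{\rm II}$. Suppose that switches $1,\ldots,s-1$ are at $(C,-C)$ and the others are at zero. Then

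$$
\sum_i\beta_i\varphi_i=\Phi\beta+\sqrt H\beta_0y_0+\psi_1-\psi_s+\sum_{k<s}y_k' .
$$

Writing $\tau=h_s-\beta_0$, we obtain

$$
r_0=\frac{H\tau}2,\qquad r_i-\sigma_i\epsilon=-\frac{H\tau}2+\rho_i\quad(1\le i\le5),\qquad r_{k^\pm}=\pm(\omega_kH+\epsilon)+O(1/C). \tag{4.4}
$$

A core variable with sign $\sigma_i$ has up and down value $r_i-\sigma_i\epsilon$. A core variable at zero has this value in direction $\sigma_i$, and a value less favorable by $2\epsilon$ in the other direction.

We show by induction that the runs follow the table up to $O(1/H)$. At the start of a stage, $|\tau|\ge1-O(1/H)$. Since $\omega_k\le0.45$, the extreme values in (4.4) belong to the shuttle and a core point when $H$ is large. By the choice of $\theta_s$, the first order rule selects the intended pair.

Next consider the second order rule. A switch point has squared distance at least $\Gamma^2$ from every point outside its own switch. For large $\Gamma$, all such pairs have gain below $1$.

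* In stages 2–5, $i$ is the intended core point. Its gain with the shuttle is of order $H$, while its gains with other core points are bounded independently of $H$.
* In stages 1 and 6, $i=0$ and $0<\tau<3\Lambda$. Write the down value of core point $j$ as $-H\tau/2+\tilde\rho_j$. Then $\tilde\rho_j\ge\rho_j$, with equality for the intended point. The gain is
$$
\frac{(H\tau\pm\epsilon-\tilde\rho_j)^2}{H+|\phi_j|^2}=H\tau^2\pm2\tau\epsilon-2\tau\Big(\tilde\rho_j+\frac\tau2|\phi_j|^2\Big)+O(1/H),
$$
where the sign does not depend on $j$. The margin $2\Lambda$ makes the intended point the unique maximizer.

So both rules select the same pair.

Along this step, the rate of decrease of $F$ is $\pm H(h_s-\beta_0)+O(\epsilon)$. The step therefore ends at $\beta_0=h_s+O(1/H)$, except that the base approach stops at zero in stage 2. In that stage the pair approach jumps. In stage 6, the rate of decrease is $\epsilon-\rho_4>0$ just before $\beta_0=0$ and $-\epsilon-\rho_4<0$ just after it. So both approaches end that step with $\beta_0=0$ exactly.

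After the shuttle step, the values of the core and the shuttle are at most $\lambda H/2+O(1)<\omega_6H$ in absolute value. Since $\omega_k$ decreases with $k$, the extreme values now belong to $s^+$ and $s^-$. Both rules select this pair, whose gain is of order $C^2$. The rate of decrease is $2\omega_sH+O(1/C)>0$ throughout the step, so the switch reaches $(C,-C)$. This completes the induction.

Every selection above is strict. So is every inequality that makes a step end at zero, end at a bound, or cross zero. The two points of a switch reach their bounds together, because both start from zero. Hence the same twelve iterations occur, with continuously varying step lengths, for all small $\mu$ and all data close to $(Q,z^{\rm I})$ or $(Q,z^{\rm II})$. The violation exceeds $1$ in each of them.

*The remaining iterations.* Now let $\mu>0$. Put the shuttle at zero and all switches at their bounds. For $z^{\rm I}$, equation (4.4) remains valid, and with $s=7$ it shows that the core vector $\bar\beta+\xi_f$ gives all core points the value zero. All other up values are negative and all other down values are positive. This is therefore the unique solution, and it is nondegenerate. For $z^{\rm II}$ the same holds with core vector $\bar\beta+u+\xi_f$. Nondegeneracy persists under small perturbations, so (a) follows.

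By (4.3), the errors after iteration 12 are close to the following vectors.

| Targets | Base approach | Pair approach |
|---|---|---|
| $z^{\rm I}$ | $\xi_f\in\mathcal F$ | $\xi_f-u\in\mathcal S$ |
| $z^{\rm II}$ | $\xi_f+u\in\mathcal S$ | $\xi_f\in\mathcal F$ |

The cones are open and do not depend on $\mu$. Take $H$ large, $\mu_0$ small, and the neighborhoods of the data small. Then the actual errors lie in the indicated cones and have norm at most $4$. For those in $\mathcal S$, the value of $\Psi$ is bounded below independently of $\mu$. We also require that the perturbed matrix, restricted to $E$, be within $\mu^2$ of $Q_\mu$.

By (3.1), the free iteration keeps $|\xi|\le4c_0=\Lambda-3$. The core variables thus keep their signs and stay in $[-4\Lambda,4\Lambda]\subset(-C,C)$. For small perturbations, all core values and $r_0$ stay in $(-\epsilon/3,\epsilon/3)$. The up values of the shuttle and the switches are then below every core value, and their down values are above every core value. None of these indices is selected again.

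Both runs therefore coincide with the free iteration, and their violation is below $2\epsilon$. This proves (b). Part (c) follows from (3.1), (3.2) and (3.5), since $0.901<e^{-1/10}$. $\square$

The same behavior occurs with the kernel used in the experiments of Liao, Lin, and Lin (2002).

**Corollary 4.2** *Fix $\gamma>0$ and let $Q_{ij}=e^{-\gamma|x_i-x_j|^2}$. For every small $\mu>0$, and a value of $C$ depending on $\mu$, conclusions (a)–(c) hold on two nonempty open sets of training data in $(\mathbb R^{17}\times\mathbb R)^{18}$. The base approach is the fast one on the first set, and the pair approach on the second.*

**Proof.** If $\sum_i\beta_i=0$, then $Q\beta$ and $-D\beta/2$ differ by a constant vector. So both approaches depend on $Q$ only through $D$. Replacing $(D,C)$ by $(\eta D,C/\eta)$ divides all iterates by $\eta$. It changes neither the selections, nor the violations, nor $\kappa$.

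The squared distance matrices of 18 affinely independent points in $\mathbb R^{17}$ form an open cone among symmetric matrices with zero diagonal. The matrix $D$ of Theorem 4.1 belongs to this cone. For small $\eta>0$, so does the matrix with entries

$$
-\gamma^{-1}\ln(1-\eta D_{ij}/2)=\frac{\eta}{2\gamma}\big(D_{ij}+O(\eta)\big).
$$

Inputs with these squared distances have RBF feature distance matrix $\eta D$. That matrix depends continuously on the inputs, so the sets obtained are open. $\square$

Finally we consider larger working sets. For even $q$, the first order rule ranks the variables of (1.1), giving $\alpha_i$ the value $r_i-\epsilon$ and $\alpha_i^*$ the value $r_i+\epsilon$. It takes the $q/2$ largest among the variables that can raise their $\beta_i$, and the $q/2$ smallest among those that can lower it (Joachims 1998). Fewer are taken if the two lists overlap in value, which will not happen below.

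**Theorem 4.3** *Let $q$ be even, and use the first order rule with ties broken by smallest index. For every small $\mu>0$ there are a positive definite $9q\times9q$ kernel matrix, parameters $C,\epsilon$, and two nonempty open sets of targets with the following property. Started from zero, the base approach satisfies (4.1) and the pair approach satisfies (4.2) on the first set. On the second set the roles are reversed.*

**Proof.** Let $m=q/2$. Replace each point $i$ of Theorem 4.1 by a group of $m$ consecutively numbered copies, with the same target and with bound $C/m$. Give copy $k$ the feature vector $\varphi_i+\chi_{ik}$. The vectors $\chi_{i1},\ldots,\chi_{im}$ lie in a new orthogonal space for each $i$ and have Gram matrix $I-\mathbf 1\mathbf 1^T/m$. As before, add $1$ to all inner products. The resulting kernel matrix is positive definite.

If the copies in each group are equal, then the objective and the values are those of the original problem at the group totals. The rule then selects two whole groups. By strict convexity and symmetry, the solution of the sub-problem again has equal copies. So the group totals reproduce the runs of Theorem 4.1.

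Now perturb the targets slightly, possibly by different amounts within a group. The first twelve selections are strict, and the solutions of the sub-problems vary continuously. Copies that ended a step at zero or at a bound did so with strict KKT inequalities, so they still do. The overall solution remains nondegenerate.

Within a group,

$$
r_{ik}-r_{ik'}=-(\beta_{ik}-\beta_{ik'})-(z_{ik}-z_{ik'}). \tag{4.5}
$$

During the first twelve iterations every core group is optimized, and its copies end strictly between zero and a bound. This makes (4.5) vanish, and updates of other groups do not change it. Expression (4.5) also vanishes for core groups at the solution. After iteration 12, the copies in each core group therefore have equal errors.

From then on, the rule selects whole groups and each sub-problem keeps the errors within a group equal. The total errors follow (2.1) from the same cones as before, and the proof of Theorem 4.1 applies. $\square$

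## 5 Conclusions and Discussions

Two decomposition methods can use identical update rules in all but one iteration and still converge at very different rates. In Theorem 4.1, the condition of Liao, Lin, and Lin (2002) holds in every iteration after the twelfth. Nevertheless one approach is as slow as the upper bound (3.1) allows, up to a constant factor, while the speed of the other does not depend on the condition number. Their one-step theorem is unaffected, but it does not imply comparable numbers of iterations. Since both orders occur for the same $Q$, $C$ and $\epsilon$, no criterion based on these data alone can always identify the faster approach.

Theorem 3.2 is not specific to regression. It shows that a change of starting point, for example by a warm start, can change the asymptotic number of iterations of the free iteration by a factor of order $\kappa$. The three-variable example gives the same conclusion for the Gauss–Southwell method on linear systems.

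These are worst-case results. The open sets do not depend on $\delta$, but they shrink as $\kappa$ grows, and the lower bound in (4.2) is informative only when $\delta$ is below a constant multiple of $1/\kappa$. There is thus no conflict with the similar counts seen in experiments. Theorem 3.3 points in the same direction as those experiments, but it treats generic starts of the final stage. We have not proved that the two runs from zero have comparable lengths for typical training data.
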